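\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\sz}{\mathsf z}
\newcommand{\col}[2]{\begin{bmatrix}#1\\ #2\end{bmatrix}}
\newcommand{\scol}[2]{\left[\begin{smallmatrix}#1\\ #2\end{smallmatrix}\right]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

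\title{\bf Port-Hamiltonian systems of signature at least two are exactly observable for almost every measurable density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear first order port-Hamiltonian systems on an interval, observed through their full boundary trace. The Hamiltonian density is only assumed to be measurable, bounded and uniformly positive. Let $\nu$ be the absolute difference between the numbers of waves travelling to the left and to the right. We prove that for $\nu\ge2$ almost every density, in the sense of prevalence of its logarithm, gives an exactly observable system for every bounded internal dissipation. Any time larger than the sum of all travel times divided by $\nu$ suffices. This threshold is sharp whenever the observation is admissible, and in general it differs from the one given by the characteristics. For $\nu=0$ and no internal dissipation, almost no density gives exact observability in finite time. The case $\nu=1$ is left open.
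\end{abstract}

\section{Introduction}

The subject of this article is the observability of the port-Hamiltonian system
\begin{equation}\label{sys}
\begin{aligned}
\frac{\partial x}{\partial t}(\zeta,t)&=\Big(P_1\frac{\partial}{\partial\zeta}+G_0(\zeta)\Big)\big(\cH(\zeta)x(\zeta,t)\big),& x(\zeta,0)&=x_0(\zeta),\\
0&=W_B\col{(\cH x)(1,t)}{(\cH x)(0,t)},& y(t)&=W_C\col{(\cH x)(1,t)}{(\cH x)(0,t)},
\end{aligned}
\end{equation}
with $\zeta\in[0,1]$ and $t\ge0$, when all we know about the positive $n\times n$ density $\cH$ is that $\cH,\cH^{-1}\in L^\infty$. This is the class in which the semigroup theory of such systems is developed \cite{JZ12}. The boundary condition and the output together are assumed to determine the boundary trace. Section~\ref{main} contains the details.

Exact controllability and observability without internal dissipation are treated in \cite{JK19,JZ21,EJZ26}. Jacob and Zwart \cite{JZ21} assume that $P_1\cH$ has a $C^1$ diagonalization. Under stability hypotheses they prove the Hautus test for general constant $G_0$, and they ask whether exact observability holds too. We study their question without any smoothness.

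The known results are not encouraging. Sideways energy estimates work for densities of bounded variation \cite{Sch18} and, for the scalar wave equation, for Zygmund densities \cite{FZ15}. Castro and Zuazua \cite{CZ02} constructed H\"older continuous strings that are not exactly observable. For measurable $\cH$, exponential stability has been characterized by frequency-uniform bounds involving a fundamental matrix, by Trostorff and Waurick \cite{TW22} under a boundedness hypothesis and by Kuettler and Waurick \cite{KW26} without it. As far as we know, such bounds have been verified only under regularity or structural assumptions on $\cH$, and in special examples.

We show that the typical behaviour is governed by the signature $\nu=|p-q|$, where $p$ and $q$ count the positive and the negative eigenvalues of $P_1$. If $\nu\ge2$, then for almost every $\cH$ and all bounded $G_0$ the system is exactly observable in every time larger than
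\begin{equation}\label{tstar}
t_*=\frac1\nu\sum_{k=1}^n\int_0^1\frac{d\zeta}{|\lambda_k(\zeta)|},
\end{equation}
where the $\lambda_k(\zeta)$ are the eigenvalues of $P_1\cH(\zeta)$. For admissible observations no time smaller than $t_*$ works. If $\nu=0$ and $G_0^*=-G_0$, exact observability in finite time fails for almost every $\cH$.

The reason is that a typical measurable density mixes all waves at high frequency. Their energy then drifts in the majority direction, with the single speed $\nu/\sum_k|\lambda_k|^{-1}$. Two parts of this picture are known in physics: $\nu$ channels escape Anderson localization \cite{BJK93,LSS13}, and random coupling of co-propagating modes equalizes their delays \cite{Per71}. Observability needs more, since long-lived resonances must be excluded at all high frequencies simultaneously. This is where $\nu\ge2$ enters. Our proof uses fractional moments \cite{AM93}, a version of Schenker's fluctuation argument \cite{Sche09}, the splitting technique \cite{Num78}, spectral averaging \cite{Weg81}, and the compactness--uniqueness method \cite{BLR92}.

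\section{Background on exact observability and prevalence}

Let $A$ generate a $C_0$-semigroup $(T(t))_{t\ge0}$ on a Hilbert space $X$, and let $C$ be an output operator that is bounded on $\mathbf D(A)$ with its graph norm.

\begin{definition}
The operator $C$ is \emph{admissible} if for some, and then for every, $t_0>0$ there is an $m>0$ with $\int_0^{t_0}\|CT(t)x_0\|^2dt\le m\|x_0\|^2$ for all $x_0\in\mathbf D(A)$. The system is \emph{exactly observable in time $t_0$} if there is a $c>0$ with
\[
\int_0^{t_0}\|CT(t)x_0\|^2dt\ge c\|x_0\|^2,\qquad x_0\in\mathbf D(A).
\]
\end{definition}

As in \cite{JZ21}, admissibility is not part of the definition of exact observability. The meaning of ``almost every'' in a Banach space is taken from \cite{HSY92}.

\begin{definition}
A property holds for \emph{almost every} element of a Banach space $\mathcal B$ if it holds on a Borel set $\mathcal S$ for which there is a compactly supported Borel probability measure $\mu$ with $\mu(\mathcal S-\theta_0)=1$ for all $\theta_0\in\mathcal B$.
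\end{definition}

Such sets are called prevalent. They are dense, and countable intersections of them are prevalent. In finite dimensions they are the sets of full Lebesgue measure.

\section{Problem statement and main results}\label{main}

Fix an invertible Hermitian $n\times n$ matrix $P_1$. Let $\mathbb S$ be the space of Hermitian $n\times n$ matrices. If $P_1$ is real, we may instead take for $\mathbb S$ the real symmetric matrices; all results hold for both choices. The positive $\mathbb S$-valued densities with $\cH,\cH^{-1}\in L^\infty$ are precisely the functions
\[
\cH=e^{-\theta},\qquad \theta\in L^\infty(0,1;\mathbb S).
\]
By \emph{almost every $\cH$} we mean almost every $\theta$ in this Banach space.

The state space is $X=L^2(0,1;\mathbb C^n)$ with $\|x\|_X^2=\int_0^1x^*\cH x\,d\zeta$. The operator $Ax=P_1(\cH x)'+G_0\cH x$ is defined on those $x$ with $\cH x\in H^1$ that satisfy the boundary condition in \eqref{sys}, and $C$ is the output map in \eqref{sys}. We make the following assumption.
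\begin{itemize}
\item[(S)] $G_0\in L^\infty(0,1;\mathbb C^{n\times n})$, the matrices $W_B,W_C\in\mathbb C^{n\times2n}$ are such that $\scol{W_B}{W_C}$ is invertible, and $A$ generates a $C_0$-semigroup.
\end{itemize}

\begin{theorem}\label{T1}
Let $\nu\ge2$. For almost every $\cH$ the following holds for all $G_0,W_B,W_C$ satisfying {\rm(S)}, with $t_*$ given by \eqref{tstar}.
\begin{enumerate}
\item The system \eqref{sys} is exactly observable in every time $t_0>t_*$.
\item If $C$ is admissible, then it is not exactly observable in any time $t_0<t_*$.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{P1}. No stability of the semigroup and no sign of $\re G_0$ is assumed.

Call the boundary condition \emph{strictly dissipative} if $v_1^*P_1v_1<v_0^*P_1v_0$ for all nonzero $(v_1,v_0)\in\ker W_B$. In that case $A$ is a generator, by \cite[Theorem 7.2.4]{JZ12} and bounded perturbation, and the energy balance shows that $C$ is admissible.

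\begin{corollary}
Let $\nu\ge2$. For almost every $\cH$, the semigroup is exponentially stable for every strictly dissipative boundary condition and every $G_0\in L^\infty$ with $\re G_0\le0$.
\end{corollary}

\begin{proof}
Choose $W_C$ as in (S). We have $\frac d{dt}\|x\|_X^2\le-c|y|^2$, so $\|T(t_0)\|<1$ for $t_0>t_*$.
\end{proof}

\begin{example}
Let $G_0=0$ and set the incoming waves to zero. For $P_1=\diag(1,1,1,-1)$ and $\cH=I$, the characteristics give the optimal time $1$. For almost every density close to $I$ the optimal time is close to $2$. For $P_1=I_2$ and $\cH=\diag(1,\frac13)$ the optimal time is $3$, and for almost every nearby density it is again close to $2$. So roughness can lengthen or shorten the observation time.
\end{example}

Strings and Timoshenko beams have $\nu=0$. For this signature the typical behaviour is the opposite one.

\begin{theorem}\label{T2}
Let $\nu=0$ and fix $G_0\in L^\infty$ with $G_0^*=-G_0$. For almost every $\cH$ and all $W_B,W_C$ satisfying {\rm(S)}, the system \eqref{sys} is not exactly observable in any finite time.
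\end{theorem}

This is proved in Section~\ref{P2}. By taking direct sums we see that ``almost every'' cannot be replaced by ``every'' in Theorem~\ref{T1} when $P_1$ is indefinite, even if $t_0$ is allowed to be arbitrarily large.

\section{Proof of Theorem \ref{T1}}\label{P1}

Replacing $\zeta$ by $1-\zeta$ if necessary, we assume $p\ge q$. Choose a matrix $R$, real if $P_1$ is real, with $R^*P_1R=J:=\diag(I_p,-I_q)$. The substitution $\cH x=Re$ gives
\begin{equation}\label{pde}
M\partial_te=J\partial_\zeta e+Ge,\qquad M=R^*e^{\theta}R,\quad G=R^*G_0R.
\end{equation}
Let $\Sigma(M)$ be the sum of the moduli of the eigenvalues of $JM$, and put $\tau(\zeta)=\frac1\nu\int_0^\zeta\Sigma(M)$. Then $t_*=\tau(1)$. We write $\Gamma e=(e(1),e(0))$. Under (S) the quantities $|\Gamma e|$ and $|y|$ are comparable. The indices $\pm$ refer to the blocks of $J$.

The theorem rests on the next proposition. It says that at high frequency the energy density $e^*Me$ equals $\tau'$ times the flux $e^*Je$.

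\begin{proposition}\label{drift}
Let $\nu\ge2$. For almost every $\theta$ there is a function $\epsilon(\omega)$, tending to $0$ as $|\omega|\to\infty$, such that for all $\omega\in\mathbb R$, $v\in H^1(0,1;\mathbb C^n)$ and $w\in C^1[0,1]$,
\begin{equation}\label{D}
\Big|\int_0^1w\,v^*(M-\tau'J)v\,d\zeta\Big|\le\epsilon(\omega)\|w\|_{C^1}\big(\|v\|_{L^2}^2+\|Jv'-i\omega Mv\|_{L^2}^2+|\Gamma v|^2\big).
\end{equation}
\end{proposition}

We first deduce the theorem, and then prove the proposition in Subsections~\ref{sB}--\ref{sE}.

\subsection{From Proposition \ref{drift} to observability}

A \emph{solution} is a function $e\in C^1([0,t_0];L^2)\cap C([0,t_0];H^1)$ satisfying \eqref{pde}; no boundary condition is imposed. Solutions obey
\begin{equation}\label{bal}
\partial_t(e^*Me)=\partial_\zeta(e^*Je)+2\re e^*Ge .
\end{equation}
Hence the energy $E(t)=\int_0^1e^*Me\,d\zeta$ satisfies
\begin{equation}\label{gron}
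E(t)\lesssim E(t')+\|\Gamma e\|^2_{L^2(0,t_0)},\qquad t,t'\in[0,t_0].
\end{equation}
The \emph{zero inflow} condition $e_+(1)=0$, $e_-(0)=0$ is strictly dissipative, with $[e^*Je]_0^1=-|\Gamma e|^2$.

\begin{lemma}\label{transp}
Assume \eqref{D} with $\epsilon(\omega)\to0$. Let $e_k$ be solutions that tend weakly to $0$ in $L^2((0,1)\times(0,t_0))$, with $\Gamma e_k$ bounded in $L^2(0,t_0)$. For $0\le\varphi\in C^1(\mathbb R)$ put $E_k^\varphi(t)=\int_0^1\varphi(t+\tau(\zeta))e_k^*Me_k\,d\zeta$. Then there are uniformly bounded functions $\beta_k$ such that, uniformly in $t$,
\[
E_k^\varphi(t)=E_k^\varphi(0)+\int_0^t\big[\varphi(t'+\tau)\,e_k^*Je_k\big]_{\zeta=0}^{\zeta=1}dt'+\int_0^t\beta_kE_k^\varphi\,dt'+o(1).
\]
\end{lemma}

\begin{proof}
By \eqref{gron} the energies are uniformly bounded. Let $\chi\in C_c^\infty(0,t_0)$ be real and let $v_k(\omega)$ be the Fourier transform in time of $\chi e_k$. Then $Jv_k'-i\omega Mv_k$ is the transform of $-(\chi'M+\chi G)e_k$. So the last factor in \eqref{D}, integrated over $\omega$, is bounded in $k$. For fixed $\omega$ the sequence $v_k(\omega)$ is bounded in $H^1$ and weakly null, and so it tends to $0$ in $L^2$. Use \eqref{D} for large $|\omega|$ and dominated convergence for the other $\omega$. Plancherel's theorem gives
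\[
\iint\chi(t)^2w(\zeta)\,e_k^*(M-\tau'J)e_k\,d\zeta\,dt\to0 .
\]
The products $\chi^2w$ span a dense subspace of the continuous functions vanishing at $t=0$ and $t=t_0$. As the energies are bounded, it follows that $\int_0^t\int_0^1\varphi'(t'+\tau)e_k^*(M-\tau'J)e_k\to0$ for each $t$. These functions of $t$ are uniformly Lipschitz, so the convergence is uniform. Now multiply \eqref{bal} by $\varphi(t+\tau(\zeta))$ and integrate by parts.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $\theta$ be as in Proposition~\ref{drift}. This condition does not involve $G_0$, $W_B$ or $W_C$.

1) Let $t_0>t_*$. Take $\varphi=1$ on $[0,t_*]$ and $\varphi=0$ on $[t_0,\infty)$, so that $E_k^\varphi(0)=E_k(0)$ and $E_k^\varphi(t_0)=0$. Lemma~\ref{transp}, Gronwall's inequality and \eqref{gron} show that
\begin{equation}\label{cpt}
e_k\rightharpoonup0\ \text{ and }\ \|\Gamma e_k\|_{L^2(0,t_0)}\to0\qquad\Longrightarrow\qquad\sup_tE_k(t)\to0 .
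\end{equation}
Consider the space of solutions with $\Gamma e=0$ that are $C^\infty$ in time with values in $H^1$, on a closed interval of length greater than $t_*$. By \eqref{cpt} it contains no infinite $L^2$-orthonormal sequence, so it is finite-dimensional. It is invariant under $\partial_t$. An eigenvector of $\partial_t$ would solve a linear ordinary differential equation in $\zeta$ with zero initial value. Hence the space is trivial.

If the system is not exactly observable in time $t_0$, there are solutions with $E_k(0)=1$ and $\Gamma e_k\to0$ in $L^2$. A subsequence has a weak limit. Its mollifications in time lie in the space just considered, on slightly shorter intervals. So the limit is $0$, and \eqref{cpt} contradicts $E_k(0)=1$.

2) Let $t_0<t_*$. Choose $0\ne v\in C_c^\infty(0,1;\mathbb C^n)$ with $\tau(\operatorname{supp}v)\subset(t_0,t_*)$. Let $e_k$ be the zero inflow solution with initial value $e^{ik\zeta}v(\zeta)$. These solutions satisfy the hypotheses of Lemma~\ref{transp}. Take $\varphi=0$ on $\tau(\operatorname{supp}v)$ and $\varphi=1$ outside a compact subset of $(t_0,t_*)$. Then $E_k^\varphi(0)=0$ and the boundary term is nonpositive, so $\sup_tE_k^\varphi\to0$. Thus $e_k(t)\to0$ in $L^2$ near $\zeta=0$ and near $\zeta=1$, uniformly in $t\le t_0$.

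Let $\chi\in C_c^\infty(0,1)$ equal $1$ outside these neighbourhoods and on $\operatorname{supp}v$. Put $x_k=\chi\cH^{-1}Re_k$. Then $x_k(t)\in\mathbf D(A)$, $Cx_k=0$ and $\dot x_k=Ax_k+f_k$ with $f_k\to0$ in $L^1(0,t_0;X)$. Therefore
\[
CT(t)x_k(0)=-C\int_0^tT(t-t')f_k(t')\,dt',
\]
which tends to $0$ in $L^2(0,t_0)$ by admissibility. On the other hand $\|x_k(0)\|_X$ is a positive constant.
\end{proof}

\subsection{Random transfer matrices}\label{sB}

In this subsection and the next, any $\nu\ge0$ is allowed. Let $\cD_j$ be the set of dyadic subintervals of $[0,1]$ of length $2^{-j}$. Put $a_j=j^{-2}$ and $b_j=2^{-\sqrt j}$. For a fixed $\theta_0\in L^\infty(0,1;\mathbb S)$ we consider
\begin{equation}\label{probe}
\theta=\theta_0+\sum_{j\ge1}\sum_{Q\in\cD_j}\big(a_jz_QI+a_j\eta_Q+b_j\xi_Q\big)\mathbf 1_Q .
\end{equation}
The numbers $z_Q$ and the standard real coordinates of $\eta_Q,\xi_Q\in\mathbb S$ are independent and uniform on $[-1,1]$. The series converges uniformly, and its law $\mu$ has compact support in $L^\infty$. Constants may depend on $P_1$, $\theta_0$ and $G$, but they are not random. The same holds for the bounds written $\omega^{o(1)}$ and $O(\omega^{-\infty})$.

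For $\omega>0$ let $\Phi(\zeta,\zeta')$ be the propagator from $\zeta'$ to $\zeta$ of
\begin{equation}\label{ode}
Jv'=i\omega Mv-G_1v .
\end{equation}
Here $G_1=-G_1^*\in L^\infty$ is fixed. It is $0$ except in Section~\ref{P2}. The propagator lies in the unimodular group $\mathbb G=\{g:g^*Jg=J\}$, of dimension $n^2$. For large $\omega$ define $j$ by $2^{j-1}<\omega\le2^j$, and put
\[
j_0=\lfloor0.9j\rfloor,\qquad j_1=j+\lceil4\log_2j\rceil,\qquad j_2=j+\lceil8\log_2j\rceil,\qquad\delta=2^{-j^{2/3}}=\omega^{-o(1)} .
\]
The intervals in $\cD_j$ are \emph{cells} and those in $\cD_{j_0}$ are \emph{blocks}. The \emph{active} variables are the $z_B$ with $B\in\cD_{j_0}$ and the $\xi_P$ with $P\in\cD_{j_2}$. Let $\zeta_k=k2^{-j}$ and $g_k=\Phi(\zeta_k,\zeta_{k-1})$. Propagators within one cell are uniformly bounded.

We shall use simultaneous diagonalization in the following form. For $\bar M$ in a compact set of positive matrices there is a uniformly bounded $S\in\mathbb G$ such that $S^*\bar MS$ is diagonal. Its entries are the moduli of the eigenvalues of $J\bar M$, and $S$ can be taken real if $\bar M$ is real.

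\begin{lemma}\label{cell}
There are events $\Omega_j$, depending only on the inactive variables, with $\sum_j\mathbb P(\Omega_j^c)<\infty$ and the following property for large $\omega$. Fix all variables except the active $\xi_P$, and suppose that $\Omega_j$ occurs. Then one can select $n^2$ coordinates of the active $\xi_P$ in each cell such that, given any values of the other coordinates, the $g_k$ are independent and have densities with respect to Haar measure. Each density is at most $\delta^{-1}$ everywhere and at least $1$ on some ball of radius $\delta$.
\end{lemma}

\begin{proof}
The derivative $D\exp_\theta$ is a self-adjoint operator on $\mathbb S$ with spectrum in $[e^{-\|\theta\|},e^{\|\theta\|}]$. Hence its averages in $\zeta$ are uniformly positive.

In the Hermitian case let $\Omega_j$ be the sure event. In the real case let $M^0$ be $M$ with the active variables set to zero. Let $\Omega_j$ be the event that each cell contains some $Q\in\cD_{j_1}$ for which the mean of $JM^0$ over $Q$ has $j^{-3}$-separated eigenvalues. Condition on everything but the $\eta_Q$, $Q\in\cD_{j_1}$. The means of $M^0$ are then independent. By the remark on $D\exp$, each lies in a ball of radius $O(j^{-2})$ and has a density $O(j^{2\dim\mathbb S})$. If the separation fails, the mean is within $O(j^{-3})$ of the zero set of the discriminant of $J\bar M$, a nonzero polynomial in $\bar M$. The part of the $\rho$-neighbourhood of such a set inside a ball of radius $\rho'\ge\rho$ has relative volume $O(\rho/\rho')$ \cite{Won93}. So each $Q$ fails with probability at most $\frac12$, and $\mathbb P(\Omega_j^c)\le2^j2^{-j^4}$. On $\Omega_j$ a separation $cj^{-3}$ persists for all values of the $z_B$, since they multiply $M$ by a constant on each cell.

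Fix a cell, set its active $\xi_P$ to zero, and write $\Phi(\zeta)=\Phi(\zeta,\zeta_{k-1})$. Add $X_P\in\mathbb S$ to $\theta$ on each $P\in\cD_{j_2}$ in the cell. The differential at $X=0$ is $g_k^{-1}dg_k=iJ\mathcal L(X)$, where
\[
\mathcal L(X)=\omega\sum_P\int_P\Phi^*R^*D\exp_\theta[X_P]\,R\,\Phi\,d\zeta .
\]
We show that $\mathcal L$ maps onto the Hermitian matrices, with smallest singular value at least $cj^{-15}$. Let $Y$ be Hermitian of norm $1$ and put $Y(\zeta)=\Phi Y\Phi^*$. Then
\begin{equation}\label{Yeq}
Y'(\zeta)=i\omega\big(JMY(\zeta)-Y(\zeta)MJ\big)+O(1).
\end{equation}
Let $\pi$ be the orthogonal projection onto $\mathbb S$. We claim that $\|\pi Y(\zeta_*)\|\ge cj^{-7}$ at some point $\zeta_*$ of the cell. In the Hermitian case this is clear.

In the real case take $Q$ as above, and let $\bar M$ be the mean of $M$ over $Q$. We may assume that $\|\pi Y(\zeta)\|\le j^{-7}$ on $Q$. Since $\omega|Q|\asymp j^{-4}$, we have $Y(\zeta)=iY_0+O(j^{-4})$ on $Q$, with $Y_0$ real, antisymmetric and of norm $\asymp1$. By \eqref{Yeq} the increment of $\pi Y(\zeta)$ over $Q$ is
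\[
-\omega|Q|\big(J\bar MY_0-Y_0\bar MJ+O(j^{-4})\big).
\]
Write $J\bar M=S\Lambda S^{-1}$ with $S$ real and $\Lambda$ diagonal. Then $J\bar MY_0-Y_0\bar MJ=S[\Lambda,S^{-1}Y_0S^{-T}]S^T$. This has norm at least $cj^{-3}$, because an antisymmetric matrix has zero diagonal. The claim follows.

On the interval $P$ containing $\zeta_*$ let $X_P$ be $R\,\pi Y(\zeta_*)R^*$ divided by its norm, and let the other $X_P$ vanish. On $P$ the function $Y(\zeta)$ varies by $O(j^{-8})$. Positivity of $D\exp$ therefore gives $\tr(Y\mathcal L(X))\ge c\,\omega|P|j^{-7}\ge cj^{-15}$, as required.

There are $O(j^8)$ coordinates. By the Cauchy--Binet formula, the restriction of $\mathcal L$ to some $n^2$ of them has an inverse of norm $j^{O(1)}$. We select these. The second derivative of $g_k$ with respect to $X$, in the supremum norm, is bounded. Since $X_P=b_{j_2}\xi_P$ is smaller than any power of $1/j$, the selected coordinates of $X$ are mapped diffeomorphically into $\mathbb G$, whatever the other coordinates are. The derivative is bounded and its inverse is $j^{O(1)}$. Hence the image contains a ball of radius $b_{j_2}j^{-O(1)}\ge\delta$, and the density on the image lies between $cb_{j_2}^{-n^2}\ge1$ and $j^{O(1)}b_{j_2}^{-n^2}\le\delta^{-1}$.
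\end{proof}

Almost surely $\Omega_j$ occurs for all large $j$. Except in Lemma~\ref{dos}, expectations at frequency $\omega$ are from now on taken with the inactive variables fixed in $\Omega_j$. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

\subsection{Localized and conducting solutions}\label{sC}

An $n\times q$ matrix $U$ of rank $q$ with $U^*JU=0$ has the form $U=\scol VIU^-$, where $U^-$ is invertible and $V$ is a $p\times q$ isometry. For $g\in\mathbb G$ we have $g_{--}g_{--}^*-g_{-+}g_{-+}^*=I$, and so
\begin{equation}\label{low}
(gU)^-=g_{--}(I+Z_gV)U^-,\qquad Z_g=g_{--}^{-1}g_{-+},\quad\|Z_g\|<1,\quad\|g_{--}^{-1}\|\le1 .
\end{equation}
The signature enters through the following estimate.

\begin{lemma}\label{tail}
Let $Z$ be a $q\times p$ contraction and let $V$ be a uniformly distributed $p\times q$ isometry. Then $\mathbb P(\|(I-ZV)^{-1}\|>t)\lesssim t^{-\nu-1}$, uniformly in $Z$.
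\end{lemma}

\begin{proof}
By Fatou's lemma we may assume $\|Z\|<1$. By polarization it suffices to estimate $f=y_0^*(I-ZV)^{-1}y_0$ for a unit vector $y_0$. Write $y=(I-ZV)^{-1}y_0=fy_0+y_1$ with $y_1\perp y_0$. Since $|y-y_0|=|ZVy|\le|y|$, we have $|1-1/f|\le1$.

Condition on the restriction of $V$ to $y_0^\perp$. Then $v=Vy_0$ is uniform on the unit sphere of a complex space of dimension $p-(q-1)=\nu+1$. By the Schur complement formula, $1-1/f$ is a linear function of $v$. So it is distributed as $\rho v_1$, where $0\le\rho\le1$ and $v_1$ is a coordinate of $v$. Moreover $|1-v_1|\le2|1-\rho v_1|$. For $\nu\ge1$ the variable $v_1$ has density $c(1-|v_1|^2)^{\nu-1}$ on the unit disc, and for $\nu=0$ it is uniform on the circle. In both cases $\mathbb P(|1-v_1|\le2/t)\lesssim t^{-\nu-1}$.
\end{proof}

Let $U_0=\scol{V_0}IU_0^-$ and $U_1=\scol{V_1}IU_1^-$ be the matrix solutions of \eqref{ode} with $U_0^-(0)=U_1^-(1)=I$. The isometries $V_0(0)$ and $V_1(1)$ are chosen uniformly at random, independently of each other and of $\theta$. The matrix
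\begin{equation}\label{Delta}
\Delta=U_1^*JU_0=(U_1^-)^*(V_1^*V_0-I)U_0^-
\end{equation}
does not depend on $\zeta$. It is almost surely invertible, by Lemma~\ref{tail}. Define
\[
K(\zeta,\zeta')=U_0(\zeta)\Delta^{-1}U_1(\zeta')^* .
\]
If $q=0$, the matrices $U_0,U_1$ are empty and $K=0$.

For an isometry $V$, the space $\mathbb C^n$ is the orthogonal sum
\begin{equation}\label{three}
\mathbb C^n=\ran\col VI\oplus\ran\col V{-I}\oplus\mathcal C_V,\qquad\mathcal C_V=(\ran V)^\perp\times\{0\} .
\end{equation}
The $J$-orthogonal complement of the first summand is the sum of the first and the third. Let the columns of $F(0)$ be an orthonormal basis of $\mathcal C_{V_0(0)}$. Let $F(\zeta)$ be the orthogonal projection of $\Phi(\zeta,0)F(0)$ onto $\mathcal C_{V_0(\zeta)}$. This projection changes the columns only by elements of $\ran U_0(\zeta)$, so $F^*JF=F^*F=I_\nu$. It also follows that
\begin{equation}\label{Psi}
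\Psi(\zeta)=\big(I-K(\zeta,\zeta)J\big)F(\zeta)
\end{equation}
solves \eqref{ode}, and that $U_0^*J\Psi=U_1^*J\Psi=0$ and $\Psi^*J\Psi=I_\nu$. The columns of $U_0,U_1,\Psi$ form a basis. Applying both sides to $JU_0$, $JU_1$ and $J\Psi$, we obtain
\begin{equation}\label{res}
J=\Psi(\zeta)\Psi(\zeta)^*+K(\zeta,\zeta)+K(\zeta,\zeta)^* .
\end{equation}
Suppose that $Jv'-i\omega Mv+G_1v=f$. Then $(U^*Jv)'=U^*f$ for every matrix solution $U$ of \eqref{ode}. With $d=\Psi^*Jv$, identity \eqref{res} thus gives $d'=\Psi^*f$ and
\begin{equation}\label{rep}
v(\zeta)=\Psi(\zeta)d(\zeta)+K(\zeta,1)Jv(1)+K(0,\zeta)^*Jv(0)-\int_\zeta^1K(\zeta,\zeta')f\,d\zeta'+\int_0^\zeta K(\zeta',\zeta)^*f\,d\zeta' .
\end{equation}

\emph{Splitting.} We will twice use the following way of sampling the $g_k$, conditioned as in Lemma~\ref{cell}. Put $h=\delta^2$ and $\pi_0=\delta^{n^2+1}$. Given $V$, let $u\in\mathbb G$ be the random matrix that acts on the three summands of \eqref{three} as
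\[
e^{\varepsilon h},\qquad e^{-\varepsilon h},\qquad\upsilon .
\]
Here $\varepsilon=\pm1$ is a fair sign, and $\upsilon$ is an independent, uniformly random unitary conjugate of $\diag(e^{ih},1,\dots,1)$, absent if $\nu=0$. Let $g^\flat$ be uniform on the ball of radius $\delta/2$ concentric with the ball in Lemma~\ref{cell}. Then $g^\flat u$ lies in the larger ball and has density $O(\delta^{-n^2})$. So the law of $g_k$ dominates $\pi_0$ times the law of $g^\flat u$.

We now proceed from left to right, with $V=V_0(\zeta_{k-1})$ at step $k$, and toss a coin with success probability $\pi_0$. On success we put $g_k=g_k^\flat u_k$ as above. On failure we draw $g_k=g_k^\flat$ from the normalized remainder of its law. Since $u_k$ preserves $\ran U_0(\zeta_{k-1})$, the isometries $V_0(\zeta_k)$ are determined by the initial one and the $g_k^\flat$. Consequently, given the coins and the $g_k^\flat$, the $u_k$ at the successful steps are independent and have the laws described above.

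\begin{lemma}\label{decay}
Let $0<r<\nu+1$. There is a $\gamma=\omega^{-o(1)}$ such that for $k\le l$ the $r$-th moments of
\[
\varrho_{kl}=\|U_0^-(\zeta_k)U_0^-(\zeta_l)^{-1}\|,\qquad\|U_1^-(\zeta_l)U_1^-(\zeta_k)^{-1}\|,\qquad\|K(\zeta_k,\zeta_l)\|
\]
are at most $\gamma^{-1}e^{-\gamma(l-k)}$.
\end{lemma}

\begin{proof}
Condition as in Lemma~\ref{cell}. The laws of $g_k$ and $g_k^{-1}$ are at most $\delta^{-1}$ times Haar measure on a fixed set $\{\|g\|\le c\}$. This measure is invariant under left multiplication by $U(p)\times\{I\}$. Hence the laws of $V_0(\zeta_k)$ and $V_1(\zeta_k)$ are $O(\delta^{-1})$ times the uniform law.

Fix $r'\in(r,\nu+1)$. By \eqref{low}, $\varrho_{kl}\le\|(I+ZV_0(\zeta_k))^{-1}\|$ for a contraction $Z$ independent of $V_0(\zeta_k)$. So Lemma~\ref{tail} gives $\E\varrho_{kl}^{r'}\lesssim\delta^{-1}$.

Apply the splitting to $g_{k+1},\dots,g_l$. Let $N$ be the number of successes, and let $\E^\flat$ be the expectation over the $u$'s alone. Each $u$ multiplies $U_0$ by the scalar $e^{\varepsilon h}$. Thus $\E^\flat\varrho_{kl}^s=(\varrho^\flat)^s\cosh(sh)^N$ for all $s$, where $\varrho^\flat$ is computed from the $g^\flat$. For small $h$ we have $\cosh(rh)\le e^{-ch^2}\cosh(r'h)^{r/r'}$. As $N$ is binomial, H\"older's inequality gives
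\[
\E\varrho_{kl}^r\le\E\Big[e^{-ch^2N}\big(\E^\flat\varrho_{kl}^{r'}\big)^{r/r'}\Big]\lesssim\delta^{-1}e^{-c'\pi_0h^2(l-k)} .
\]
The same argument from right to left treats $U_1$. Finally, \eqref{Delta} shows that
\[
\|K(\zeta_k,\zeta_l)\|\le2\varrho_{kl}\,\|(I-V_0(\zeta_l)^*V_1(\zeta_l))^{-1}\| .
\]
The isometry $V_1(\zeta_l)$ is independent of $(\varrho_{kl},V_0(\zeta_l))$, so another application of Lemma~\ref{tail} completes the proof.
\end{proof}

\subsection{The mean energy of the conducting solutions}\label{sD}

From now on $\nu\ge2$ and $G_1=0$. For a block $B$ put
\[
Y_B=\int_B\Psi^*M\Psi\,d\zeta\in\mathbb C^{\nu\times\nu}.
\]
We relate $\tr Y_B$ to a rotation number. Let $\mathcal M$ be a positive matrix function on an interval $Q$, and let $U=\scol VIU^-$ solve $JU'=i\mathcal MU$, with $V$ isometric. Let $[\,\cdot\,]_Q$ denote the increment of a continuous branch over $Q$. Since $(U^-)'=-i(\mathcal M_{-+}V+\mathcal M_{--})U^-$, we have
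\begin{equation}\label{rot}
\operatorname{rot}(Q,\mathcal M):=\int_Q\tr(J\mathcal M)\,d\zeta-2\big[\arg\det U^-\big]_Q=\int_Q\tr\Big(\mathcal M\begin{bmatrix}I&V\\V^*&I\end{bmatrix}\Big)d\zeta .
\end{equation}
On the set of $q\times q$ contractions $Z$ without eigenvalue $1$, the function $\arg\det(I-Z)$ has a continuous branch bounded by $q\pi/2$. By \eqref{low}, the number \eqref{rot} therefore changes only by $O(1)$ if we change the initial value of $V$. The same is true if we replace $(\mathcal M,U)$ by $(S^*\mathcal MS,S^{-1}U)$ with a constant $S\in\mathbb G$.

Let $\sz=\sum_i\sum_{Q\in\cD_i}a_iz_Q\mathbf 1_Q$, and let $\sz_{<i}$ and $\sz_{>i}$ be the sums over the levels below and above $i$. Then $M=e^{\sz}\check M$, where $\check M$ does not depend on the $z_Q$. Using a fixed initial isometry, define
\[
\cN_B(\alpha)=2^{-j}\operatorname{rot}\big(B,\,2^je^{\alpha+\sz_{>j_0}}\check M\big),\qquad|\alpha|\le3 .
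\]
By \eqref{rot}, $|\cN_B|\lesssim|B|$. For $i\le j_0$ let $\kappa_i$ be the convolution of the uniform densities on $[-a_l,a_l]$, $i\le l\le j_0$. Its derivative $\kappa_i'$ is a measure of total variation at most $1/a_i$. For $i<j_0$ the total variation of $\kappa_i''$ is at most $1/(a_ia_{i+1})$. Put $\alpha_\omega=\log(2^{-j}\omega)\in(-1,0]$ and
\[
m_B=e^{-\alpha_\omega}(\cN_B*\kappa_{j_0}')\big(\alpha_\omega+\sz_{<j_0}|_B\big).
\]
Then $|m_B|\lesssim j^2|B|$, and the only active variables on which $m_B$ depends are the $\xi_P$ with $P\subset B$.

\begin{lemma}\label{aver}
Almost surely, the average of $\tr Y_B$ over $z_B$ alone equals $m_B+O(j^2/\omega)$.
\end{lemma}

\begin{proof}
Almost surely $\Delta$ is invertible for all $z_B\in[-1,1]$. Indeed, a singularity at $z_*$ forces $\|K(1,1)\|\ge c/|z_B-z_*|$ for some $c>0$, whereas $\E\|K(1,1)\|<\infty$.

Let $\partial$ be the derivative with respect to $a_{j_0}z_B$, so that $\partial M=\mathbf 1_BM$. Variation of constants gives $\partial\Delta=i\omega\int_BU_1^*MU_0$. Hence $\partial\log\det\Delta=i\omega\int_B\tr(K(\zeta,\zeta)M)\,d\zeta$. Taking imaginary parts and using \eqref{res}, we get
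\[
\omega\tr Y_B=\partial\Big(\omega\int_B\tr(JM)\,d\zeta-2\arg\det\Delta\Big).
\]
Evaluate \eqref{Delta} at the right end of $B$. There $U_1$ does not depend on $z_B$, and neither does $U_0$ at the left end. The argument of $\det(I-V_1^*V_0)$ is bounded. So, as a function of $z_B$, the expression in parentheses is a constant plus $\operatorname{rot}(B,\omega M)+O(1)$. Integration over $z_B$ gives the assertion.
\end{proof}

The next lemma is a Weyl law at a resolution that tends to zero. As $\theta_0$ has no prescribed modulus of continuity, the proof uses the variables $z_Q$ of all coarse levels.

\begin{lemma}\label{dos}
Almost surely, for every dyadic interval $Q$, we have $\sum_{B\subset Q}m_B\to\int_Q\Sigma(M)\,d\zeta$ as $\omega\to\infty$ through the integers.
\end{lemma}

\begin{proof}
Condition on $\check M$, and let $\check M_l$ be obtained by averaging it over the intervals of $\cD_l$. Let $s_j$ be the largest integer $s\in[0,\log_2j]$ such that
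\[
\|\check M_{j+s}-\check M_{j-s}\|_{L^2}\le2^{-s}.
\]
Orthogonality of martingale differences gives $\sum_j\|\check M_{j+s}-\check M_{j-s}\|_{L^2}^2\lesssim s$. Thus $\#\{j:s_j<s\}\lesssim s4^s$, and so
\begin{equation}\label{sj}
s_j\to\infty,\qquad\sum_j8^{-s_j}<\infty .
\end{equation}

Let $j$ be large and write $s=s_j$. On an interval $P\in\cD_{j-s}$ choose $S\in\mathbb G$ diagonalizing the constant $\check M_{j-s}$. By \eqref{rot} and the remark after it, $P$ contributes
\[
e^\alpha\int_Pe^{\sz_{>j_0}}\tr(\check M\Pi)\,d\zeta+O(2^{-s}|P|),\qquad\Pi=S\begin{bmatrix}I&V\\V^*&I\end{bmatrix}S^*,
\]
to $\cN_B(\alpha)$, where $V$ belongs to the transformed equation. The matrix $\Pi$ is bounded, $\|\Pi'\|\lesssim2^j$, and $\tr(\check M_{j-s}\Pi)=\Sigma(\check M_{j-s})$. Further, $|\sz_{>j_0}|\lesssim1/j\le2^{-s}$. The function $\check M-\check M_{j+s}$ has mean zero on each interval of $\cD_{j+s}$, and on such an interval $\Pi$ varies by $O(2^{-s})$. Together with the choice of $s$, these facts give
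\begin{equation}\label{weyl}
\sum_B\sup_{|\alpha|\le3}\Big|\cN_B(\alpha)-e^\alpha\int_B\Sigma(\check M_{j-s})\,d\zeta\Big|\lesssim2^{-s}.
\end{equation}

For $s\le i\le j_0$ and $-1\le\alpha\le0$ define
\[
\rho_i(\alpha)=\sum_{B\subset Q}(\cN_B*\kappa_i')\big(\alpha+\sz_{<i}|_B\big).
\]
The sum in the lemma is $e^{-\alpha_\omega}\rho_{j_0}(\alpha_\omega)$. The support of $\kappa_s$ has length $O(1/s)$. So \eqref{weyl} shows that, uniformly in $\alpha$,
\begin{equation}\label{rhos}
e^{-\alpha}\rho_s(\alpha)=\int_Qe^{\sz_{<s}}\Sigma(\check M_{j-s})\,d\zeta+O(1/s+s^22^{-s})\longrightarrow\int_Q\Sigma(M)\,d\zeta\qquad(j\to\infty).
\end{equation}

It remains to compare $\rho_s$ with $\rho_{j_0}$. Let $s\le i<j_0$, and condition also on $\sz_{>j_0}$ and $\sz_{<i}$. Group the blocks according to their ancestors in $\cD_i$. Then $\rho_{i+1}(\alpha)-\rho_i(\alpha)$ is a sum of at most $2^i$ independent centred terms, each of size $O(i^22^{-i})$. By Hoeffding's inequality,
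\[
\mathbb P\big(|\rho_{i+1}(\alpha)-\rho_i(\alpha)|>2^{-i/4}\big)\le2\exp(-c\,2^{i/2}i^{-4}).
\]
If $i\le j_0-2$, both functions have Lipschitz constant $O(i^4)$, and we apply this bound at $2^i$ equally spaced points. If $i=j_0-1$, we apply it at the at most $2^j\le4^i$ points $\alpha_\omega$. Summing over $i$, we find that outside an event of probability $O(8^{-s})$,
\[
|\rho_{j_0}(\alpha_\omega)-\rho_s(\alpha_\omega)|\lesssim2^{-s/4}\qquad\text{for all integers }\omega\in(2^{j-1},2^j].
\]
The lemma follows from \eqref{sj}, \eqref{rhos} and the Borel--Cantelli lemma.
\end{proof}

\subsection{Equipartition and the proof of Proposition \ref{drift}}\label{sE}

We take $r=5/2$ and $r'=11/4$. Because $\nu\ge2$, we have $2<r<r'<\nu+1$.

\begin{lemma}\label{equi}
Almost surely, $\int_0^\zeta\Psi^*M\Psi\,d\zeta'\to\tau(\zeta)I_\nu$ uniformly in $\zeta$, as $\omega\to\infty$ through the integers.
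\end{lemma}

\begin{proof}
Number the blocks from left to right and put $D_b=Y_{B_b}-\nu^{-1}m_{B_b}I_\nu$. By \eqref{res}, $\|\Psi(\zeta)\|^2\le1+2\|K(\zeta,\zeta)\|$. So Lemma~\ref{decay} gives
\begin{equation}\label{size}
\|D_b\|_{r'}\le\omega^{o(1)}2^{-j_0}.
\end{equation}
Let $\cF_b$ be generated by $V_0(0)$, $F(0)$ and the active variables in the first $b$ blocks. For $1<b<2^{j_0}$ we claim that
\begin{align}
\|D_b-\E[D_b\,|\,\cF_{b+1}]\|_r&=O(\omega^{-\infty}),\label{fut}\\
\|\E[D_b\,|\,\cF_{b-2}]-\sigma_bI_\nu\|_r&=O(\omega^{-\infty}),\label{past}
\end{align}
where $\sigma_b$ is a random scalar with $|\sigma_b|\lesssim j^2/\omega$. Note that a block contains at least $\omega^{1/10}$ cells.

To prove \eqref{fut}, let $\zeta_l$ be the right end of $B_{b+1}$. Resample $V_1(1)$ and the active variables to the right of $\zeta_l$, and mark the new objects by a tilde. On $[0,\zeta_l]$ the matrices $M$, $V_0$ and $F$ are unchanged, and $U_1^*J\widetilde U_1$ is constant. For $\zeta_k$ in the closure of $B_b$ it follows that
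\[
\|V_1-\widetilde V_1\|^2(\zeta_k)\le2\|I-V_1^*\widetilde V_1\|(\zeta_k)\le4\,\|U_1^-(\zeta_l)U_1^-(\zeta_k)^{-1}\|\,\|\widetilde U_1^-(\zeta_l)\widetilde U_1^-(\zeta_k)^{-1}\| .
\]
On the diagonal $K=\scol{V_0}I(V_1^*V_0-I)^{-1}\scol{V_1}I^*$, so there
\[
\|K-\widetilde K\|\lesssim(1+\|K\|)(1+\|\widetilde K\|)\|V_1-\widetilde V_1\| .
\]
By \eqref{Psi}, Lemma~\ref{decay} and Markov's inequality, $\|D_b-\widetilde D_b\|=O(\omega^{-\infty})$ outside an event of probability $O(\omega^{-\infty})$. H\"older's inequality and \eqref{size} now give $\|D_b-\widetilde D_b\|_r=O(\omega^{-\infty})$. This implies \eqref{fut}.

For the trace of $D_b$, the claim \eqref{past} follows from Lemma~\ref{aver}. For the traceless part we apply the splitting to the cells of $B_{b-1}$, and condition on everything except the matrices $u_k$ in that block. Let $N$ be the number of successes and let $\zeta_*$ be the left end of $B_b$. The matrix $K(\zeta_*,\zeta_*)$ is now fixed. Each $g_k^\flat$ induces a fixed unitary map between consecutive spaces $\mathcal C_{V_0(\zeta_k)}$. Hence $F(\zeta_*)=F^\flat\Upsilon$, where $F^\flat$ is fixed and $\Upsilon$ is a product of $N$ independent copies of $\upsilon$. By \eqref{Psi}, $Y_{B_b}=\Upsilon^*Y^\flat\Upsilon$ with $Y^\flat$ fixed.

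The law of $\upsilon$ is invariant under unitary conjugation. By Schur's lemma, the map $Y\mapsto\E\,\upsilon^*Y\upsilon$ acts on traceless matrices as the scalar
\[
\lambda=\frac{|\tr\upsilon|^2-1}{\nu^2-1}=1-\frac{2(1-\cos h)}{\nu+1}.
\]
So averaging over the $u_k$ multiplies the traceless part of $D_b$ by $\lambda^N$. The variable $N$ is binomial, with at least $\omega^{1/10}$ trials, and $\pi_0h^2=\omega^{-o(1)}$. Thus every moment of $\lambda^N$ is $O(\omega^{-\infty})$. H\"older's inequality and \eqref{size} give \eqref{past}.

For $b$ in a fixed residue class modulo $3$, the variables $\E[D_b\,|\,\cF_{b+1}]-\E[D_b\,|\,\cF_{b-2}]$ are martingale differences. For $r\ge2$, Burkholder's inequality bounds the $L^r$ norm of a sum of such differences by a constant times the $\ell^2$ norm of their $L^r$ norms. We estimate the first and the last block by \eqref{size}, with $\sigma_b=0$. For each dyadic interval $Q$ we obtain
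\[
\E\Big\|\sum_{B_b\subset Q}(D_b-\sigma_bI_\nu)\Big\|^r\le\omega^{o(1)}2^{-rj_0/2}=\omega^{-9/8+o(1)} .
\]
This is summable over the integers $\omega$. Moreover $\sum_b|\sigma_b|\lesssim j^2\omega^{-1/10}$. Hence $\sum_{B_b\subset Q}D_b\to0$ almost surely. By Lemma~\ref{dos} the assertion holds at every dyadic point $\zeta$. The convergence is uniform because the left side increases with $\zeta$ and $\tau$ is continuous.
\end{proof}

\begin{proof}[Proof of Proposition \ref{drift}]
Changing $\omega$ by at most $1$ changes the last factor in \eqref{D} by a bounded factor. So it suffices to consider integers $\omega$. The best constant $\epsilon(\omega)$ is a supremum of continuous functions of $\theta$, and hence the set of $\theta$ for which it tends to $0$ is Borel. We must show that \eqref{probe} belongs to this set almost surely. Complex conjugation reverses the sign of $\omega$ and preserves $\mu$, so we only treat $\omega\to+\infty$.

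Let $\epsilon_1(\omega)$ be the sum of $\|K(\cdot,1)\|_{L^2}$, $\|K(0,\cdot)\|_{L^2}$ and the norm on $L^2$ of the integral operator with kernel $\|K(\zeta,\zeta')\|\mathbf 1_{\zeta\le\zeta'}$. Decomposing this kernel into diagonals of cells, we get
\[
\epsilon_1\lesssim2^{-j/2}\sum_k\big(\|K(\zeta_k,1)\|+\|K(0,\zeta_k)\|\big)+2^{-j}\sum_{l\ge0}\max_k\|K(\zeta_k,\zeta_{k+l})\| .
\]
By Lemma~\ref{decay}, $\|\epsilon_1\|_r\le\omega^{o(1)}(\omega^{-1/2}+\omega^{1/r-1})$. Thus $\E\epsilon_1^r\le\omega^{-5/4+o(1)}$ is summable, and $\epsilon_1(\omega)\to0$ almost surely.

Take a realization for which this and Lemma~\ref{equi} hold. In particular $\|\Psi\|_{L^2}$ is bounded in $\omega$. Assume that $\|w\|_{C^1}\le1$ and that the last factor in \eqref{D} is at most $1$. By \eqref{rep}, $\|v-\Psi d\|_{L^2}\lesssim\epsilon_1$. We have $|d|^2=(\Psi d)^*J\Psi d\le|\Psi d|^2$ and $d'=\Psi^*f$. So $\|d\|_{L^2}$ and $\|d'\|_{L^1}$ are bounded, and therefore so is $\|d\|_{L^\infty}$. Now
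\[
\int_0^1w\,v^*(M-\tau'J)v\,d\zeta=\int_0^1w\,d^*\big(\Psi^*M\Psi-\tau'I_\nu\big)d\;d\zeta+O(\epsilon_1).
\]
Integration by parts and Lemma~\ref{equi} show that the right side tends to $0$, uniformly in $v$ and $w$.
\end{proof}

\section{Proof of Theorem \ref{T2}}\label{P2}

We use Subsections~\ref{sB} and~\ref{sC} with $\nu=0$ and $G_1=G$. Let $H(\omega)$ be the best constant in
\[
\|v\|_{L^2(1/3,2/3)}\le H(\omega)\,|\Gamma v|,\qquad v\text{ a solution of }\eqref{ode}.
\]
It is continuous in $(\omega,\theta)$. Since $\Psi$ is now empty, \eqref{rep} reads $v(\zeta)=K(\zeta,1)Jv(1)+K(0,\zeta)^*Jv(0)$. Lemma~\ref{decay} with $r=\frac12$ gives $\E H(\omega)^{1/2}=O(\omega^{-\infty})$ on $\Omega_j$. Negative $\omega$ are again handled by complex conjugation. By Fubini's theorem, almost surely
\begin{equation}\label{Hint}
\int_{\mathbb R}(1+|\omega|)^3H(\omega)^{1/2}\,d\omega<\infty .
\end{equation}
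This is a Borel condition on $\theta$, so it holds for almost every $\theta$. Fix such a $\theta$, and suppose that \eqref{sys} is exactly observable in time $t_0$ for some $W_B,W_C$ satisfying (S).

Let $v$ solve \eqref{ode}. Subtract from $v$ the affine function with the same boundary values, and let $x$ be the state that corresponds to the difference. Then $x\in\mathbf D(A)$ and $Cx=0$, and $f=(A-i\omega)x$ satisfies $\|f\|\lesssim(1+|\omega|)|\Gamma v|$. We have $T(t)x=e^{i\omega t}x+x_1(t)$, where
\[
x_1(t)=\int_0^te^{i\omega(t-t')}T(t')f\,dt',\qquad Ax_1(t)=i\omega x_1(t)+(T(t)-e^{i\omega t})f .
\]
As $C$ is bounded in the graph norm, $|CT(t)x|\lesssim(1+|\omega|)^2|\Gamma v|$ for $t\le t_0$. Exact observability gives $H(\omega)\lesssim(1+|\omega|)^2$. Together with \eqref{Hint} this yields
\begin{equation}\label{H2}
\int_{\mathbb R}H(\omega)^2\,d\omega<\infty .
\end{equation}

Now consider \eqref{pde} with zero inflow. Its semigroup is contractive and its generator has compact resolvent. An eigenvector for an imaginary eigenvalue would have zero boundary trace, so there is no spectrum on the imaginary axis. A bounded semigroup with this property is strongly stable \cite{AB88}. By \eqref{bal}, the map from the initial value $e_0$ to $\Gamma e$ thus extends to an isometry from the energy space into $L^2(0,\infty;\mathbb C^{2n})$. The Fourier transform of $\Gamma e$ is $\Gamma\hat e(\omega)$, where $\hat e$ satisfies the zero inflow condition and
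\[
J\hat e'-i\omega M\hat e+G\hat e=-Me_0 .
\]

For solutions of \eqref{ode}, conservation of $v^*Jv$ gives $|\Gamma v|^2=2(|v_+(0)|^2+|v_-(1)|^2)$. So there is a unique solution with $v_+(0)=\hat e_+(0)$ and $v_-(1)=\hat e_-(1)$. If $e_0$ is supported in $[\frac13,\frac23]$, then
\[
|\Gamma\hat e|^2=-\big[v^*J\hat e\big]_0^1=\int_0^1v^*Me_0\,d\zeta\lesssim H(\omega)\,|\Gamma\hat e|\,\|e_0\|_{L^2}.
\]
On these initial values the map $e_0\mapsto\Gamma\hat e(\omega)$ therefore has norm $O(H(\omega))$, and its rank is at most $n$. By \eqref{H2} and Plancherel's theorem, the isometry above is Hilbert--Schmidt on an infinite-dimensional subspace. This is impossible. \qed

\section{Conclusions and remarks}

For signature $\nu\ge2$, the question of \cite{JZ21} has an affirmative answer for almost every bounded measurable density, simultaneously for all bounded $G_0$. For admissible observations the critical time is the total travel time divided by $\nu$. If $P_1$ is definite, observability in some finite time is elementary, and the content of Theorem~\ref{T1} is the value of this time. For $\nu=0$ and skew-adjoint $G_0$, almost every density fails to be exactly observable in finite time, in agreement with the formal value $t_*=\infty$.

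We have not decided the case $\nu=1$, $n\ge3$. Summation over all frequencies required a moment of order $r>2$, while Lemma~\ref{tail} provides only $r<\nu+1$. The endpoint $t_0=t_*$ is open as well. Finally, the theorems concern almost every element of the full class of Hermitian or real symmetric densities. They make no assertion about prescribed subclasses, such as smooth or diagonal densities.

\begin{thebibliography}{99}\small
\bibitem{AM93} M.~Aizenman and S.~Molchanov, Localization at large disorder and at extreme energies: an elementary derivation, \emph{Comm. Math. Phys.} 157, 1993.
\bibitem{AB88} W.~Arendt and C.~J.~K.~Batty, Tauberian theorems and stability of one-parameter semigroups, \emph{Trans. Amer. Math. Soc.} 306, 1988.
\bibitem{BLR92} C.~Bardos, G.~Lebeau and J.~Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, \emph{SIAM J. Control Optim.} 30, 1992.
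\bibitem{BJK93} C.~Barnes, B.~L.~Johnson and G.~Kirczenow, Quantum railroads and directed localization at the juncture of quantum Hall systems, \emph{Phys. Rev. Lett.} 70, 1993.
\bibitem{CZ02} C.~Castro and E.~Zuazua, Concentration and lack of observability of waves in highly heterogeneous media, \emph{Arch. Ration. Mech. Anal.} 164, 2002.
\bibitem{EJZ26} B.~Elghazi, B.~Jacob and H.~Zwart, Well-posedness and controllability of hyperbolic boundary control systems on a one-dimensional spatial domain, arXiv:2601.01634.
\bibitem{FZ15} F.~Fanelli and E.~Zuazua, Weak observability estimates for 1-D wave equations with rough coefficients, arXiv:1305.0530.
\bibitem{HSY92} B.~R.~Hunt, T.~Sauer and J.~A.~Yorke, Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces, \emph{Bull. Amer. Math. Soc.} 27, 1992.
\bibitem{JK19} B.~Jacob and J.~T.~Kaiser, On exact controllability of infinite-dimensional linear port-Hamiltonian systems, \emph{IEEE Control Syst. Lett.} 3, 2019.
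\bibitem{JZ12} B.~Jacob and H.~Zwart, \emph{Linear Port-Hamiltonian Systems on Infinite-dimensional Spaces}, Birkh\"auser, 2012.
\bibitem{JZ21} B.~Jacob and H.~Zwart, Observability for port-Hamiltonian systems, arXiv:2104.12364.
\bibitem{KW26} H.~Kuettler and M.~Waurick, Exponential stability of port-Hamiltonian systems with unstructured, measurable Hamiltonian densities, arXiv:2610.41326.
\bibitem{LSS13} A.~W.~W.~Ludwig, H.~Schulz-Baldes and M.~Stolz, Lyapunov spectra for all ten symmetry classes of quasi-one-dimensional disordered systems of non-interacting fermions, \emph{J. Stat. Phys.} 152, 2013.
\bibitem{Num78} E.~Nummelin, A splitting technique for Harris recurrent Markov chains, \emph{Z. Wahrsch. Verw. Gebiete} 43, 1978.
\bibitem{Per71} S.~D.~Personick, Time dispersion in dielectric waveguides, \emph{Bell Syst. Tech. J.} 50, 1971.
\bibitem{Sche09} J.~Schenker, Eigenvector localization for random band matrices with power law band width, \emph{Comm. Math. Phys.} 290, 2009.
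\bibitem{Sch18} J.~Schmid, Stabilization of port-Hamiltonian systems with discontinuous energy densities, arXiv:1809.00857.
\bibitem{TW22} S.~Trostorff and M.~Waurick, Characterisation for exponential stability of port-Hamiltonian systems, arXiv:2201.10367.
\bibitem{Weg81} F.~Wegner, Bounds on the density of states in disordered systems, \emph{Z. Phys. B} 44, 1981.
\bibitem{Won93} R.~Wongkew, Volumes of tubular neighbourhoods of real algebraic varieties, \emph{Pacific J. Math.} 159, 1993.
\end{thebibliography}

\end{document}
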